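# Stochastic Observer for SLAM with Unknown Noise Covariance: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic observer for simultaneous localization and mapping (SLAM) is compared with the optimal nonlinear filter. That filter is given the map, the sensor biases and the time-varying covariance of the velocity noise, while the observer is given none of them. The features are static and labeled, their measurements carry white noise of known intensity, and all inputs and coefficients are bounded. The inputs, visibility and covariance may depend arbitrarily on time and on past measurements. The criterion is the accumulated, precision-weighted mean-square error of the visible features in the body frame.

Suppose that the attitude noise has intensity at most $\sigma$ and that the visible features are sufficiently non-collinear over each window of length $\tau$. Then the error of the observer is at most $C(1+\sigma\tau)^{1/3}$ times the optimal error, plus a term logarithmic in the horizon, where $C$ is an absolute constant. A closed-loop example shows that no observer can improve this order for large $\sigma\tau$. The observer is a countably infinite bank of linear filters, and no computational efficiency is claimed.

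## I. Introduction

A vehicle that maps its surroundings with low-cost sensors rarely knows how reliable its velocity readings are. Slip and vibration come and go, so the noise covariance changes during the mission. An observer tuned to the worst moment wastes the quiet periods, and one tuned to the quiet periods reacts too slowly to a disturbance. This raises the question of how much accuracy must be lost because the covariance is unknown.

Deterministic SLAM observers on Lie groups were developed in [1], [2]. Building on stochastic Lyapunov methods [3], Hashim [4] admitted velocity noise of unknown time-varying covariance. Tawhid, Ludher and Hashim [5] then removed the inertial measurement unit. The guarantees in [4], [5] are ultimate bounds in terms of the largest covariance, with no comparison to the best attainable error.

Constant covariances can be identified from data [6], also within SLAM [7], and regret bounds against the Kalman filter are known for linear time-invariant systems [8], [9]. For drifting linear regression, discounting gives regret bounds in terms of the variability of the parameter path [10]. No and Weissman [11] expressed the minimax regret of causal filtering as a channel capacity, which remains to be evaluated for each class of signals. To our knowledge, no earlier result bounds the error of a SLAM observer with unknown time-varying covariance by a multiple of that of the optimal nonlinear filter.

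This paper gives such a bound for the model of [5], with static features and white feature noise. Let $J$ be the accumulated output error of the observer, and $J^*$ that of the optimal filter that knows every parameter. Let $\Theta$ be the total variance injected into the attitude. Up to logarithmic terms, Theorem 1 gives
$$J\le C\left(J^*+(J^*)^{2/3}\,\Theta^{1/3}\right).$$
This inequality needs neither small noise, slow variation nor persistent excitation. Under a windowed form of the usual three-feature assumption, it yields the factor $C(1+\sigma\tau)^{1/3}$. Theorem 2 shows that this order is necessary for large $\sigma\tau$ when feedback is allowed. The cube root is a nonlinear effect: rotational noise changes the *mean* motion of a vehicle, which additive noise in an open-loop linear system cannot do.

Several ingredients are borrowed:

- likelihood-weighted filter banks [12], variable forgetting [13], and mixtures over switching times [14];
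- the invariant pose error [5], [15], and estimation in an ambient matrix space [16];
- the identity between filtering error and mutual information [17], [18].

Lemma 2 is a consequence of the entropy balance of Mayer-Wolf and Zakai [19] in the smooth case. It is proved here directly, by an exponential identity of the type used in [20]. The main new step is Lemma 3, which bounds the amount of forgetting that is needed in terms of the error of the optimal nonlinear filter.

Section II sets out the model and the error criterion. Section III constructs the observer and proves the upper bound. Section IV presents the scenario that gives the lower bound, and Section V concludes.

## II. Problem Formulation

| Notation | |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean or Frobenius norm |
| $\mathbf I_k$, $\mathbf e_k$ | identity matrix, $k$th basis vector |
| $[\omega]_\times$ | matrix of $x\mapsto\omega\times x$ |
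| $H\ge2$ | horizon; time integrals without limits run over $[0,H]$ |
| $C,c$ | positive absolute constants, which may change between lines |

### A. Preliminaries

A pose and a twist are written as
$$\boldsymbol T=\begin{bmatrix}R&P\\0&1\end{bmatrix}\in\mathbb{SE}(3),\qquad [\omega,u]_\wedge=\begin{bmatrix}[\omega]_\times&u\\0&0\end{bmatrix}.$$
For $A,A'\in\mathbb R^{3\times4}$ and symmetric $S\in\mathbb R^{4\times4}$, put $\langle A,A'\rangle_S={\rm Tr}\{ASA'^\top\}$ and $\|A\|_S^2=\langle A,A\rangle_S$. If $S\succ0$, left multiplication by $[\omega]_\times$ is skew-adjoint for this inner product and has operator norm $\|\omega\|$.

### B. Dynamics and Measurements

The inertial frame is the initial body frame, so $\boldsymbol T(0)=\mathbf I_4$. There are $n$ static, labeled features ${\rm p}_i\in\mathbb R^3$, measured through
$$y_i=R^\top({\rm p}_i-P)+b_i^y,\qquad dY_i=a_i\,y_i\,dt+dW_i .\tag{1}$$
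Here $b_i^y$ is a constant bias and the $W_i$ are independent standard Brownian motions. The known gain $a_i(t)\ge0$ sets the precision, and $a_i(t)=0$ means that feature $i$ is not visible. Stack the vectors $a_iy_i$ into $h$, so that $dY=h\,dt+dW$. The velocity readings $\Omega_m,V_m$ have constant biases $b_\Omega,b_V$.

Let $\mathcal Y_t$ be the filtration of $Y$. A process is called *causal* if it is progressively measurable for $\mathcal Y_t$. The signals $\Omega_m,V_m,a_i$ are arbitrary causal processes available to the observer. This permits feedback, but not direct dependence on the true pose.

### C. Dynamics in Stochastic Sense

Let $\mathcal Q(t)\in\mathbb R^{6\times6}$ be causal, with columns $(\omega_k,u_k)$, and let $\xi_k=[\omega_k,u_k]_\wedge$. The pose obeys the Itô equation
$$d\boldsymbol T=\boldsymbol T\Big([\Omega_m-b_\Omega,V_m-b_V]_\wedge+\tfrac12\sum_k\xi_k^2\Big)dt-\sum_k\boldsymbol T\xi_k\,d\beta_k ,\tag{2}$$
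where $\beta$ is a standard Brownian motion independent of $W$. For diagonal $\mathcal Q$, this is the stochastic model of [5], read in the Stratonovich sense so that the pose stays on the group. As in that model, the readings are ordinary inputs and the noise drives the true pose.

The map, the biases and $\mathcal Q$ are unknown. Let $M\ge2$, also unknown, be a deterministic bound on the norms of $\Omega_m,V_m,a_i,\mathcal Q,b_\Omega,b_V,{\rm p}_i,b_i^y$ on $[0,H]$. Define
$$L=\log(nMH),\qquad q=\sum_k\|\omega_k\|^2,\qquad\Theta=\mathbb E\int q\,dt,$$
$$\mu(t)=\tfrac12\min_{\text{lines }\mathfrak l}\ \sum_i a_i(t)^2\,{\rm dist}({\rm p}_i,\mathfrak l)^2 .$$
Thus $\mu(t)>0$ exactly when the visible features are not collinear. The next assumption is used only where it is named.

**Assumption 1.** There are constants $\sigma,\tau$ such that, almost surely, $q(t)\le\sigma$ and $\int_t^{t+\tau}\mu\ge1$ for all $t$.

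The model is constructed by a change of measure. Under $\mathbb P_0$, let $\beta$ and $Y$ be independent Brownian motions, and solve (2). Put
$$\mathcal E_t(f)=\exp\Big(\int_0^tf^\top dY-\tfrac12\int_0^t\|f\|^2ds\Big),\qquad d\mathbb P=\mathcal E_H(h)\,d\mathbb P_0 .$$
By Novikov's criterion on short intervals, $\mathcal E(f)$ is a martingale whenever $\sup_t\|f\|$ is sub-Gaussian. This holds for $h$, because $P$ has bounded drift and diffusion. Under $\mathbb P$, the processes $\beta$ and $W$ are independent Brownian motions. A bar denotes conditional expectation, $\bar Z(t)=\mathbb E[Z(t)\mid\mathcal Y_t]$.

**Definition 1.** For causal estimates $\hat y_i$, with $\hat h_i=a_i\hat y_i$, let
$$J(\hat h)=\mathbb E\int\sum_ia_i^2\|\hat y_i-y_i\|^2dt,\qquad J^*=J(\bar h).$$

The number $J^*$ is the least error of any causal estimator that knows the map, the biases and $\mathcal Q$. Both errors refer to the same feedback law. For any pose estimate, setting $\hat{\rm p}_i=\hat R\hat y_i+\hat P$ makes $\|\hat y_i-y_i\|$ equal to the norm of the error $e_i=\hat{\rm p}_i-\hat Ry_i-\hat P$ used in [5]. The criterion does not score the absolute pose or hidden features.

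The following facts are standard [17], [18], [21].

**Lemma 1.** (a) $\mathbb E_0[\mathcal E_H(h)\mid\mathcal Y_H]=\mathcal E_H(\bar h)$, and $\mathbb E\log\big(\mathcal E_H(h)/\mathcal E_H(\bar h)\big)=J^*/2$.

(b) Let $dZ=F\,dt+\sum_kF_k\,d\beta_k$, where $Z,F,F_k$ have bounded moments of every order. Then
$$d\bar Z=\bar F\,dt+{\rm Cov}(Z,h\mid\mathcal Y_t)\,(dY-\bar h\,dt),$$
and $Y-\int_0^t\bar h\,ds$ is a $\mathcal Y_t$-Brownian motion.

## III. Stochastic Observer Design

### A. Error Dynamics

A *candidate* is a vector $\vartheta=(b'_\Omega,b'_V,{\rm p}'_i,b_i^{y\prime})\in\mathbb R^{6n+6}$. Its dead-reckoning pose $\boldsymbol T_\vartheta$, with attitude $R_\vartheta$ and position $P_\vartheta$, solves
$$\dot{\boldsymbol T}_\vartheta=\boldsymbol T_\vartheta[\Omega_m-b'_\Omega,V_m-b'_V]_\wedge,\qquad\boldsymbol T_\vartheta(0)=\mathbf I_4 .$$
With $\mathsf p_i=[{\rm p}_i'^\top,1]^\top$ and $A\in\mathbb R^{3\times4}$, define
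$$h_\vartheta(A)_i=a_i\big(R_\vartheta^\top(A\mathsf p_i-P_\vartheta)+b_i^{y\prime}\big),\qquad G=\sum_ia_i^2\,\mathsf p_i\mathsf p_i^\top .$$
Then $\|h_\vartheta(A)-h_\vartheta(A')\|=\|A-A'\|_G$.

For the analysis, let $\varepsilon=2^{-l}$ and fix a candidate $\vartheta\in\varepsilon\mathbb Z^{6n+6}$ nearest to the true parameters. Let $\boldsymbol T'$ solve (2) with the biases of $\vartheta$ and the same inputs, $\mathcal Q$ and $\beta$. Let $X(0)=[\mathbf I_3,0]+\varepsilon\Xi$, where $\Xi$ is a standard Gaussian matrix independent of $(\beta,Y)$. Define $X(t)\in\mathbb R^{3\times4}$ by
$$\begin{bmatrix}X(t)\\ \mathbf e_4^\top\end{bmatrix}=\boldsymbol T_\vartheta\boldsymbol T'^{-1}\begin{bmatrix}X(0)\\ \mathbf e_4^\top\end{bmatrix}.\tag{3}$$
This is the invariant pose error, perturbed so that it has a density in $\mathbb R^{12}$. Itô's formula gives
$$dX=\sum_kg_k(X)\,d\beta_k+\tfrac12\sum_kB_kg_k(X)\,dt,\tag{4}$$
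$$B_k=[R_\vartheta\omega_k]_\times,\qquad g_k(A)=B_kA+(R_\vartheta u_k-B_kP_\vartheta)\mathbf e_4^\top .$$
The coefficients are causal and bounded, so $\sup_t\|X\|$ and $\sup_t\|\bar X\|$ have all moments. Skew-adjointness of $B_k$ gives
$$\|g_k(A)\|_S^2+\langle A-A',B_kg_k(A)\rangle_S=\langle g_k(A'),g_k(A)\rangle_S .\tag{5}$$

Next, consider the mismatch $\zeta=h-h_\vartheta(X)$. Put $z_i=R^\top({\rm p}_i-P)$ and $z_i'=R'^\top(X(0)\mathsf p_i-P')$. The common inputs and noise only rotate $z_i-z_i'$. Its norm therefore grows at rate at most
$$\|b_\Omega-b'_\Omega\|\,\|z_i\|+\|b_V-b'_V\|\le\sqrt3\,\varepsilon\,(1+\|z_i\|).$$
Its initial norm is at most $\varepsilon(\sqrt3+\|\Xi\|\,\|\mathsf p_i\|)$, and $\mathbb E\|z_i\|^2\le(MH)^C$. Hence $\mathbb E\int\|\zeta\|^2\le\varepsilon^2(nMH)^C$. Choose an integer $1\le l\le CL$ for which
$$\mathbb E\int\|\zeta\|^2dt\le1 .\tag{6}$$

Set $K=J^*+L$. For a bounded causal process $S\succ0$, define
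$$\ell=\sum_k\|g_k(\bar X)\|_S^2,\qquad v=\mathbb E\big[\|X-\bar X\|_S^2\mid\mathcal Y_t\big].\tag{7}$$

**Lemma 2.** With the convention $0/0=0$, one has $\mathbb E\int(\ell/v)\,dt\le CK$.

**Proof.** Let $\varphi_k(t,A)$ be causal scalar functions, smooth in $A$, supported in a fixed ball, and bounded together with two derivatives. Let $\rho_0$ be the density of $X(0)$. Let $\rho_1$ be the centered Gaussian density on $\mathbb R^{12}$ with covariance $\kappa\mathbf I_{12}$, where $\kappa=\mathbb E\|X(H)\|^2/12$. Define
$$Z=\sum_k\int\varphi_k(X)\,d\beta_k+\sum_k\int\Big(g_k\cdot\nabla\varphi_k-\tfrac12\varphi_k^2\Big)(X)\,dt+\log\frac{\rho_1(X(H))}{\rho_0(X(0))}.$$

We first show that $\mathbb E_0[e^Z\mid\mathcal Y_H]=1$. Under $\mathbb P_0$, conditioning on $Y$ makes all coefficients deterministic and leaves the law of $(\beta,\Xi)$ unchanged. Put $\Psi=\sum_k\varphi_kg_k$. Since ${\rm div}\,g_k=0$, we have ${\rm div}\,\Psi=\sum_kg_k\cdot\nabla\varphi_k$. Let $X^A$ solve (4) with the extra drift $\Psi$ and initial value $A$. By Girsanov's theorem,
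$$\mathbb E_0[e^Z\mid\mathcal Y_H]=\mathbb E_\beta\int_{\mathbb R^{12}}\rho_1(X^A(H))\exp\Big(\int{\rm div}\,\Psi(t,X^A)\,dt\Big)dA .$$

By (3), the flow $\Phi_t$ of (4) consists of isometries of $\mathbb R^{12}$. Thus $X^A(t)=\Phi_t(A_t)$, where $A_t$ solves the ordinary differential equation $\dot A_t=(D\Phi_t)^{-1}\Psi(t,\Phi_t(A_t))$. Liouville's formula shows that the exponential above is the Jacobian of the diffeomorphism $A\mapsto X^A(H)$. The integral over $A$ is therefore $\int\rho_1=1$.

It follows that
$$\mathbb E\big[e^Z\mathcal E_H(\bar h)/\mathcal E_H(h)\big]=\mathbb E_0\big[e^Z\mathcal E_H(\bar h)\big]=1 .$$
Jensen's inequality and Lemma 1(a) give $\mathbb EZ\le J^*/2$. The stochastic integral has mean zero under $\mathbb P$, so
$$\mathbb E\int\sum_k\big(2g_k\cdot\nabla\varphi_k-\varphi_k^2\big)(X)\,dt\le J^*+12\log\frac{\kappa}{\varepsilon^2}\le CK .\tag{8}$$

Inequality (8) extends to functions affine in $A$ whose causal coefficients have bounded moments of every order. To see this, multiply by a smooth cutoff $\chi(A/N)$ and by the indicator that the coefficients are at most $N$. Then let $N\to\infty$ by dominated convergence.

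For $s>0$, take $\varphi_k(A)=\langle g_k(\bar X),A-\bar X\rangle_S/(v+s)$. Because $g_k$ is affine,
$$\mathbb E\Big[\sum_k(g_k\cdot\nabla\varphi_k)(X)\,\Big|\,\mathcal Y_t\Big]=\frac{\ell}{v+s},\qquad\mathbb E\Big[\sum_k\varphi_k(X)^2\,\Big|\,\mathcal Y_t\Big]\le\frac{\ell v}{(v+s)^2}\le\frac{\ell}{v+s}.$$
Insert these in (8) and let $s\downarrow0$. ∎

The Itô drift of $\bar X$ in (4) has $S$-norm at most $\frac12\sqrt{q\ell}$. The next lemma considers a forgetting rate large enough to cover both this drift and the diffusion.

**Lemma 3.** Let $\gamma\in(0,1]$ and $S$ be causal, with
$$\dot S=-\lambda S+\gamma G,\qquad S(0)=\mathbf I_4,\qquad\lambda=\ell+\sqrt{q\ell}.\tag{9}$$
Then $\mathbb E\int\lambda\,dt\le C\big(K+K^{2/3}\Theta^{1/3}\big)$.

**Proof.** Since $0\prec S\preceq\mathbf I_4+\int G$, the processes $\ell,v,\lambda$ have bounded moments of every order. By (4) and (5), the drift of $\|X\|_S^2$ is
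$$\langle X,X\rangle_{\dot S}+\sum_k\langle g_k(0),g_k(X)\rangle_S .$$
By Lemma 1(b), $\bar X$ has drift $\frac12\sum_kB_kg_k(\bar X)$. Its quadratic variation contributes a nonnegative term, so (5) shows that the drift of $\|\bar X\|_S^2$ is at least
$$\langle\bar X,\bar X\rangle_{\dot S}+\sum_k\langle g_k(0),g_k(\bar X)\rangle_S-\ell .$$
Subtracting and taking expectations gives
$$0\le\mathbb Ev(H)\le12\varepsilon^2+\mathbb E\int\big(-\lambda v+\|X-\bar X\|_G^2+\ell\big)dt .$$

The conditional mean $h_\vartheta(\bar X)$ estimates $h_\vartheta(X)$ at least as well as $\bar h$ does. With (6), this gives $\mathbb E\int\|X-\bar X\|_G^2\le2J^*+2$. Write $D=\mathbb E\int\lambda v$. Since $\ell\le\lambda$, Lemma 2 and the Cauchy–Schwarz inequality yield
$$D\le CK+\mathbb E\int\ell,\qquad\mathbb E\int\ell\le\Big(\mathbb E\int\ell v\Big)^{1/2}\Big(\mathbb E\int\frac\ell v\Big)^{1/2}\le C\sqrt{DK}.$$
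Hence $D\le CK$ and $\mathbb E\int\ell\le CK$.

By Lemma 2, $\ell=0$ almost everywhere on $\{v=0\}$. Therefore, almost everywhere,
$$\big(\sqrt{q\ell}\big)^3=\big(\sqrt{q\ell}\,v\big)\cdot\frac\ell v\cdot q\le(\lambda v)\cdot\frac\ell v\cdot q .$$
Hölder's inequality gives $\mathbb E\int\sqrt{q\ell}\le D^{1/3}(CK)^{1/3}\Theta^{1/3}$, which completes the proof. ∎

**Lemma 4.** Under Assumption 1, $\Theta\le2(1+\sigma\tau)(J^*+1)$.

**Proof.** Let $\nu=3-\|\bar R\|^2\in[0,3]$ and $\delta=\mathbb E[\|h-\bar h\|^2\mid\mathcal Y_t]$. These are the conditional variances of $R$ and $h$, and $J^*=\mathbb E\int\delta$.

If $R_1R_2^\top$ has angle $\phi$ and unit axis $x$, then
$$(R_1-R_2)(R_1-R_2)^\top=2(1-\cos\phi)(\mathbf I_3-xx^\top).$$
Center the features at their centroid with weights $a_i^2$. This identity shows that the squared distance between the outputs of two poses is at least $\mu\|R_1-R_2\|^2$. Applying this to two conditionally independent copies of the pose gives $\delta\ge\mu\nu$.

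Let $\Gamma={\rm Cov}(R,h\mid\mathcal Y_t)$, so that $\|\Gamma\|^2\le\nu\delta\le3\delta$. Lemma 1(b) gives
$$d\nu=\Big(\sum_k\|\bar R[\omega_k]_\times\|^2-\|\Gamma\|^2\Big)dt+d(\text{martingale}).\tag{10}$$
Since $\|R[\omega_k]_\times\|^2=2\|\omega_k\|^2$, the sum is at least $2q-q\nu$. Thus
$$2\Theta\le3+3J^*+\sigma\,\mathbb E\int\nu\,dt .\tag{11}$$

By (10), $\nu+3\int_0^t\delta$ is a submartingale. For $t\le H-\tau$ and $s\in(0,1)$, let $t_s\le t+\tau$ be the first time at which $\int_t^{t_s}\mu=s$. Optional stopping gives $\mathbb E\nu(t)\le\mathbb E\nu(t_s)+3\,\mathbb E\int_t^{t+\tau}\delta$. Also,
$$\int_0^1\nu(t_s)\,ds\le\int_t^{t+\tau}\mu\nu\le\int_t^{t+\tau}\delta .$$
Hence $\mathbb E\nu(t)\le4\,\mathbb E\int_t^{t+\tau}\delta$, and so $\mathbb E\int\nu\le4\tau J^*+3\tau$. Substitute this in (11). ∎

### B. The Observer

A *word* is a finite, possibly empty, list $\alpha=((j_1,m_1),(j_2,m_2),\ldots)$ of pairs of positive integers. For each candidate $\vartheta$ and word $\alpha$, run the filter
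$$d\hat X=\sum_ia_iR_\vartheta\big(dY_i-h_\vartheta(\hat X)_i\,dt\big)\mathsf p_i^\top\hat S^{-1},\qquad\dot{\hat S}=G,\tag{12}$$
from $\hat X(0)=[\mathbf I_3,0]$ and $\hat S(0)=\mathbf I_4$. Its output is $f^{\vartheta,\alpha}=h_\vartheta(\hat X)$, and its information rate is $\iota={\rm Tr}\{\hat S^{-1}G\}$.

The word prescribes when the filter forgets. Its $r$th *reset* occurs when the integral of $\iota$ since the previous reset, or since time $0$ if $r=1$, first reaches $m_re^{-j_r}$. At that time $\hat S$ is multiplied by $e^{-j_r}$ and $\hat X$ is unchanged. There are no further resets once the word is exhausted.

The candidates are $\vartheta=2^{-l}\mathsf z$, indexed by $l\ge1$ and $\mathsf z\in\mathbb Z^{6n+6}$. Assign the weights
$$\pi_\vartheta=2^{-l}\prod_{i}\frac1{4(1+\mathsf z_i^2)},\qquad\pi_\alpha=\frac12\prod_r\exp\big(-3j_r-m_re^{-j_r}\big).\tag{13}$$
Each family sums to at most one, because $\sum_{k\in\mathbb Z}(1+k^2)^{-1}<4$ and $\sum_{j,m}\exp(-3j-me^{-j})\le\sum_je^{-2j}<1/2$. The observer is
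$$\hat h=\frac1{\mathcal M}\sum_{\vartheta,\alpha}\pi_\vartheta\pi_\alpha\,\mathcal E(f^{\vartheta,\alpha})\,f^{\vartheta,\alpha},\qquad\mathcal M=\sum_{\vartheta,\alpha}\pi_\vartheta\pi_\alpha\,\mathcal E(f^{\vartheta,\alpha}).\tag{14}$$
It has no tuning parameters and does not use $H$, $M$, $\sigma$ or $\tau$.

The series in (14) are well defined. Each filter (12) is linear with bounded coefficients, so each $\mathcal E(f^{\vartheta,\alpha})$ is a $\mathbb P_0$-martingale. By Doob's inequality, the tails of $\mathcal M$ tend to zero uniformly in probability, and so do their quadratic variations. The first series therefore converges in $L^2(0,H)$ in probability, and $\mathcal M_t=\mathcal M_0\,\mathcal E_t(\hat h)$ with $\mathcal M_0\le1$.

**Theorem 1.** Consider the system (1)–(2), with bounded causal inputs, gains and $\mathcal Q$ as in Section II. The observer (14) satisfies
$$J(\hat h)\le C\Big(J^*+(J^*+L)^{2/3}\,\Theta^{1/3}+nL\Big).\tag{15}$$
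If Assumption 1 holds, then
$$J(\hat h)\le C(1+\sigma\tau)^{1/3}(J^*+L)+CnL .\tag{16}$$
Here $L=\log(nMH)$ and $C$ is an absolute constant.

**Proof.** Use the candidate $\vartheta$ fixed in Section III-A. It satisfies $\log(1/\pi_\vartheta)\le CnL$. We construct a random word with small error and large weight, and then compare (14) with it.

*Step 1: the word.* We define causal resets for (12), using the unknown quantities. Let $\hat\Lambda(t)$ be the sum of the exponents $j$ applied so far, and let $I(t)$ be the integral of $\iota$ since the last reset. Put
$$\dot\Lambda=\lambda,\qquad\Lambda(0)=0,\qquad\gamma=e^{\hat\Lambda-\Lambda},\qquad S=\gamma\hat S,$$
where $\lambda=\ell+\sqrt{q\ell}$ is computed from this $S$. Apply two rules.

1. When $\Lambda$ reaches a new positive integer, set $j=\Lambda-\hat\Lambda$ and $m=\lfloor Ie^j\rfloor+1$. Declare $(j,m)$ *pending*, replacing any earlier pending pair.
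2. When $I$ reaches $me^{-j}$ for the pending pair, multiply $\hat S$ by $e^{-j}$ and clear the pair.

If both events occur together, apply the second rule first.

Between events, $\Lambda$ solves a scalar differential equation that is Lipschitz on $\Lambda\ge0$. We have $\gamma\le1$, and $S$ is continuous across resets and satisfies (9). In particular, $\lambda$ is bounded on each sample path, so there are finitely many events. Lemma 3 gives
$$\mathbb E\Lambda(H)\le C\big(K+K^{2/3}\Theta^{1/3}\big).\tag{17}$$
Between resets, $\iota$ is the derivative of $\log\det\hat S$. Hence
$$\int\iota\,dt=\log\det\hat S(H)+4\hat\Lambda(H)\le CL+4\Lambda(H).\tag{18}$$

Let $\alpha^*$ list the pairs executed by time $H$. Let $f=h_\vartheta(\hat X)$ be the output of (12) with these resets. The process $f$ is causal, and it equals $f^{\vartheta,\alpha}$ on the event $\{\alpha^*=\alpha\}$. By (13) and (18),
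$$\log(1/\pi_{\alpha^*})\le1+3\Lambda(H)+\int\iota\,dt\le CL+7\Lambda(H).\tag{19}$$

*Step 2: the delay of the resets.* Let $\eta=\iota/\gamma$ while a pair is pending, and $\eta=0$ otherwise. Consider an interval on which $\lfloor\Lambda\rfloor$ is constant. At most one pair $(j,m)$ is pending there. While it is pending, $1/\gamma\le e^{j+1}$ and $I$ advances by at most $e^{-j}$. The integral of $\eta$ over the interval is therefore at most $e$. Consequently,
$$b(t):=\int_0^te^{\Lambda(s)-\Lambda(t)}\eta(s)\,ds\le e\Big(1+\frac1{1-e^{-1}}\Big)<8 .$$
The causal weight $w=24-b$ thus satisfies
$$16\le w\le24,\qquad\dot w=-\eta+\lambda b\le-\eta+8\lambda .\tag{20}$$

*Step 3: the error of the word.* Let $U=\|X-\hat X\|_S^2$ and $\tilde h=h-f$. Then $h_\vartheta(X)-h_\vartheta(\hat X)=\tilde h-\zeta$. Itô's formula gives four contributions to the drift of $U$:

- $\dot S$ contributes $-\lambda U+\gamma\|\tilde h-\zeta\|^2$;
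- the drift of (12) contributes $-2\gamma(\tilde h-\zeta)^\top\tilde h$;
- the measurement noise contributes $3\gamma\iota$;
- by (5), equation (4) contributes $\sum_k\langle g_k(\hat X),g_k(X)\rangle_S$.

Their sum is
$$-\lambda U-\gamma\|\tilde h\|^2+\gamma\|\zeta\|^2+3\gamma\iota+\sum_k\langle g_k(\hat X),g_k(X)\rangle_S .\tag{21}$$
Given $\mathcal Y_t$, the last term has conditional mean
$$\ell+\sum_k\langle B_k(\hat X-\bar X),g_k(\bar X)\rangle_S\le\ell+\sqrt{q\ell}\,\|\hat X-\bar X\|_S\le\lambda+\tfrac12\lambda\bar U .\tag{22}$$

Take $wU$ as the Lyapunov function, and stop when $\Lambda$ reaches a level $N$. This is a $\mathcal Y_t$-stopping time. Before it, $\hat S^{-1}\preceq e^N\mathbf I_4$, so the martingale terms have mean zero. Since $w\ge16$, the term $8\lambda U$ from (20) is absorbed by the term $-\frac12w\lambda U$ from (21) and (22). Letting $N\to\infty$ gives
$$\mathbb E\int\big(\eta U+16\gamma\|\tilde h\|^2\big)dt\le24\Big(12\varepsilon^2+\mathbb E\int\big(\|\zeta\|^2+3\iota+\lambda\big)dt\Big).$$

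When no pair is pending, $\gamma\ge e^{-1}$. When a pair is pending, $G\preceq{\rm Tr}\{S^{-1}G\}\,S=\eta S$, so $\|\tilde h\|^2\le2\eta U+2\|\zeta\|^2$. With (6) and (18), these two cases yield
$$J(f)\le C\big(L+\mathbb E\Lambda(H)\big).\tag{23}$$

*Step 4: the bank.* For every causal $f'$ with square-integrable paths,
$$\log\frac{\mathcal E_t(h)}{\mathcal E_t(f')}=\int_0^t(h-f')^\top dW+\frac12\int_0^t\|h-f'\|^2ds .$$
By (14), $\mathcal E_t(\hat h)\ge\mathcal M_t\ge\pi_\vartheta\pi_{\alpha^*}\mathcal E_t(f)$ for all $t\le H$. Stop when $\int_0^t\|h-\hat h\|^2$ reaches $N$, take logarithms and expectations, and let $N\to\infty$. This gives
$$J(\hat h)\le J(f)+2\log(1/\pi_\vartheta)+2\,\mathbb E\log(1/\pi_{\alpha^*}).$$
Now (17), (19) and (23) prove (15), and Lemma 4 turns (15) into (16). ∎

When $\sigma\tau\le1$, the factor in (16) is an absolute constant. The translational noise and the distance to the features then affect the comparison only through $L$.

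## IV. Worst-Case Scenario

This section shows that the cube root cannot be avoided. Strong yaw noise averages out the forward velocity, so the vehicle barely moves even though its velocity reading says that it does. A filter that knows when the noise is present predicts this at almost no cost. Any other observer has to discover it again at each switch.

**Theorem 2.** There is an absolute constant $N_0$ with the following property. For every integer $N\ge N_0$, there are a scenario and a family of deterministic diagonal matrices $\mathcal Q(\cdot)$ such that:

1. three features are always visible, the biases vanish, and $V_m$ is given by a bounded feedback law;
2. Assumption 1 holds with $\sigma\tau=4N^3/3$, and $M=2N$;
3. if $H$ is a multiple of $2N+1$, then $J^*\le CH/N$ for every member of the family;
4. for each such $H$, every observer that is not given $\mathcal Q$ has $J\ge cH$ for some member, even if it knows the map, the biases and the feedback law.

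In particular, a bound $J\le\varrho J^*+o(H)$ that is uniform over the family requires $\varrho\ge c(\sigma\tau)^{1/3}$.

**Proof.** *The scenario.* Take $a_i=1$, $\Omega_m=0$ and
$${\rm p}_i=N^{-1/2}\big[\cos(2\pi i/3),\ \sin(2\pi i/3),\ 0\big]^\top,\qquad i=1,2,3 .$$
Then $\mu=3/(4N)$, so $\tau=4N/3$. The only nonzero entry of $\mathcal Q$ is the yaw noise $\omega_3=N\theta(t)\mathbf e_3$, with $\theta(t)\in\{0,1\}$. Thus $\sigma=N^2$. The centroid $z=-R^\top P$ of the $y_i$ stays in the horizontal plane under the inputs below, and it obeys
$$dz=-V_m\,dt-\tfrac12N^2\theta z\,dt+N\theta[\mathbf e_3]_\times z\,d\beta_3,\qquad d\|z\|^2=-2z^\top V_m\,dt .\tag{24}$$

Time is divided into rounds of length $2N+1$, each with three parts.

- *Test.* There are $N$ unit slots. In each, $\theta$ is an arbitrary constant bit and $V_m=-\dot\psi(s)\mathbf e_1$. Here $s\in[0,1]$ is the local time and $\psi(s)=\min(s,1-s)$.
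- *Rest.* For $N$ time units, $\theta=0$ and $V_m=0$. Averaging the horizontal measurements gives $z+\mathsf n$, where $\mathsf n\sim\mathcal N(0,\mathbf I_2/(3N))$ is independent of the past.
- *Return.* For one time unit, $\theta=0$ and $V_m$ is the projection of $z+\mathsf n$ onto the disc of radius $2N$.

The family consists of all choices of the bits.

*The centroid stays small.* Let $x_r$ be the value of $\|z\|$ at the start of round $r$, so $x_0=0$. By (24), $\|z\|$ grows by at most one per slot. Projection onto a disc is nonexpansive, so
$$x_{r+1}\le(x_r-N)_++\|\mathsf n\| .$$
For $N\ge2$ we have $\mathbb Ee^{\|\mathsf n\|}\le e^{1/4}\,\mathbb Ee^{\|\mathsf n\|^2}\le2$. Hence $\mathbb Ee^{x_{r+1}}\le2(1+e^{-N}\mathbb Ee^{x_r})$, and induction gives $\mathbb Ee^{x_r}\le4$. It follows that
$$\mathbb Ex_{r+1}^2\le16e^{-N}+\frac4{3N}\le\frac CN .$$

Consider a slot that starts at $z_0$. If $\theta=0$, then $z=z_0+\psi\mathbf e_1$, which returns to $z_0$. If $\theta=1$, the first equation in (24) gives
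$$\big\|\mathbb E[z(s)\mid z_0]\big\|\le\|z_0\|e^{-N^2s/2}+2/N^2 .$$
The second equation then gives
$$\mathbb E\|z(s)\|^2\le\mathbb E\|z_0\|^2+\frac4{N^2}\big(1+\mathbb E\|z_0\|\big)\le\Big(1+\frac2{N^2}\Big)\mathbb E\|z_0\|^2+\frac6{N^2}.$$
Iterating over $N$ slots shows that $\mathbb E\|z\|^2\le C/N$ at all slot boundaries and throughout every noisy slot. The same bound holds during the rest. It also holds during the return, where $z$ moves along a segment whose endpoints satisfy it.

Let $y^\circ=(1-\theta)\psi\mathbf e_1$ in the test slots and $y^\circ=0$ elsewhere. Since $y_i=z+R^\top{\rm p}_i$, we have shown that
$$\mathbb E\|y_i(t)-y^\circ(t)\|^2\le C/N\quad\text{for all }i\text{ and }t.\tag{25}$$
A filter that knows $\mathcal Q$ can output $y^\circ$. Therefore $J^*\le CH/N$.

*Every observer pays in each slot.* Choose the bits independently and uniformly, and fix a slot. Let $\mathsf P_0,\mathsf P_1$ be the laws of the measurements up to the end of the slot, given its bit. Given the preceding history and $\beta$, the two possible outputs $h^0,h^1$ in the slot are deterministic. The data-processing inequality and (25) give
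$${\rm KL}(\mathsf P_1\Vert\mathsf P_0)\le\tfrac12\,\mathbb E\int_0^1\|h^1-h^0\|^2ds\le C .$$
The Bretagnolle–Huber inequality [22, Lemma 2.6] states that $\int\min(d\mathsf P_0,d\mathsf P_1)\ge\frac12e^{-{\rm KL}(\mathsf P_1\Vert\mathsf P_0)}$, so this overlap is at least $c$.

The two values of $y^\circ$ are a distance $\psi(s)$ apart. Every causal estimate therefore has $\mathbb E\|\hat y_1-y^\circ\|^2\ge c\,\psi(s)^2$. By (25),
$$\mathbb E\int_0^1\|\hat y_1-y_1\|^2ds\ge\frac c2\int_0^1\psi^2ds-\frac CN ,$$
which is bounded below by a positive absolute constant for $N\ge N_0$. There are at least $H/3$ slots, so the average of $J$ over the bits is at least $cH$. Some deterministic choice of the bits attains at least this average. ∎

The first $N$ slots use no feedback. On that horizon $J^*\le C$, $\Theta\le N^3$ and $L\le C\log N$, while every observer has $J\ge cN$ for some choice of the bits. Thus the power of $\Theta$ in (15) cannot be lowered even in open loop.

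## V. Conclusion

For SLAM with static features and bounded causal inputs, the worst-case price of an unknown time-varying covariance has been determined up to an absolute constant and additive logarithmic terms. Under Assumption 1, one observer comes within a factor $C(1+\sigma\tau)^{1/3}$ of the accumulated output error of the optimal nonlinear filter, without knowing the map, the biases or the covariance. For large $\sigma\tau$, no observer achieves a smaller order over all closed-loop scenarios.

Two questions are not settled here. One is whether an observer of low computational cost can match the infinite bank (14). The other is whether the long-run factor must also grow when there is no feedback.
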